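# The Price of a Fair Coin: Optimal Expected Cost of Financially Fair Penalty Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty protocols make an aborting party compensate the others, but their deposits cost interest even when nobody cheats. We ask how much of this cost a given function requires. Its *price* is the least expected net present cost of an honest run of a financially fair protocol, as a fraction of the cost of Multi-Lock with the same deadline.

We prove that the price of a fair coin among $n$ parties, any $n-1$ of which may be corrupted, is exactly $1-2^{-n}$. We also prove that the price of every finite two-party functionality is the value of an explicit linear program, and is always below 1. Between two parties, a fair coin costs $3/4$, a three-sided die costs $2/3$, and an equality test on $m$ values costs $1-1/(2m)$.

The results are for fixed $n$, stand-alone security, convex discounting, no trusted setup, and deterministic escrows with public state. The protocols assume enhanced trapdoor permutations. The lower bounds need no computational assumption.

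## I. Introduction

Without an honest majority, a party that may abort can bias a coin toss [2]. Penalty protocols [3], [4], [5] respond with money: an honest party that is denied the output is paid at least $q$ coins.

Friolo, Massacci, Ngo and Venturi [1] pointed out that a deposit is costly even when it is returned. They measured the loss by the *net present cost of participation*, and called a protocol *financially fair* if this cost is the same for all honest parties. The Multi-Lock protocol [5], in which everybody locks $(n-1)q$ coins for one round, is financially fair and was the cheapest in their experiments.

Each protocol in that comparison takes the same deposits in every honest run, whatever function it computes. This suggests a question about functions:

> *What is the least expected cost at which a given function can be computed by a financially fair penalty protocol?*

One might expect only two answers: zero for functions computable with complete fairness [6], and the cost of Multi-Lock for all others. In fact the prices of two-party functionalities vary widely, and none of them reaches the cost of Multi-Lock.

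**Our Contribution.** We give matching protocols and lower bounds in two settings. Both use the model of §II: stand-alone security, no setup, a deterministic public escrow and, for the protocols, enhanced trapdoor permutations.

*Any fixed number of parties.* A fair coin has price $1-2^{-n}$ (Theorems 1 and 3). The lower bound covers deposits of any size, made at any times and depending on the execution in any way.

*Any finite two-party functionality.* The price is the value of a linear program (Theorems 2 and 4). The functionality may be randomized and may give the parties different outputs. Table I lists the cases that we solve in closed form.

**Table I. Prices (Multi-Lock costs 1).**

| Functionality | Parties | Price |
|---|---|---|
| Fair coin | $n$ | $1-2^{-n}$ |
| Coin with heads probability $p$ | 2 | $3p(1-p)$ |
| Fair die with $m\ge3$ sides | 2 | $1-1/m$ |
| Equality test on $m\ge2$ values | 2 | $1-1/(2m)$ |
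| Addition modulo $m\ge2$ | 2 | $1-1/m^2$ |

**Implications for Practice.** The savings come from runs that never use the ledger. Compensation remains at least $q$, and honest parties have equal costs within each run. Only the level of the cost is averaged.

Savings can be large for two parties: a coin with heads probability 1% costs under 3% of Multi-Lock. For the 55 parties considered in [1], no financially fair protocol in our model saves more than a $2^{-55}$ fraction, even on a single coin toss.

**Relation to Earlier Work.** Deposits have been amortized over many executions [12], traded against rounds [13], and removed from lotteries, where a party that aborts can simply be declared the loser [14]. Schwartzbach [15] bounds the payments needed to make a given game secure against rational players. These works do not determine the cost of a function over all protocols. Fairness without deposits is possible with a trusted party holding a secret key [16], or with a bulletin board that issues unforgeable receipts [17]. Both lie outside our model.

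The literature on complete fairness [6]–[10] asks when no help is needed at all. Our subject is how much is needed otherwise, and we borrow several of its ideas:

- Backup outputs and the telescoping argument are due to Cleve [2].
- Condition (C3) below is a form of the sampling obstruction of [9], [10]. The vectors orthogonal to our spaces $U$ and $V$ are the locking strategies of Daza and Makriyannis [8].
- Hiding one real iteration among a geometric number of decoys comes from [6] and was developed in [7], [8].
- Our coin protocol adapts the committed OR with elimination of cheaters of Gordon and Katz [11].

**Summary of Results.** §II gives the model, and §III defines the price and the linear program. The protocols are in §IV and the lower bounds in §V. §VI computes the two-party entries of Table I.

## II. Security Model

### A. Executions and the Escrow

The number of parties $n\ge2$ and the penalty $q>0$ are fixed, and $\lambda$ is the security parameter. We write $\approx$ for equality up to a negligible error, and "w.o.p." for "except with negligible probability".

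Parties have private channels and broadcast. They work in synchronous rounds and halt within $R=\mathrm{poly}(\lambda)$ rounds. There is no setup, so their random tapes are independent. A party's view includes its whole tape. The adversary is static, malicious, rushing and non-uniform PPT, and corrupts between 1 and $n-1$ parties.

All money moves through an escrow functionality in the sense of [1], which never pays out more than it has received. We require it to be *transparent*: it is a deterministic polynomial-time program, and all messages sent to it are public. This covers Claim-or-Refund, Multi-Lock, and smart contracts without secrets or randomness. Some restriction is needed, since a randomized escrow could toss the coin itself.

By transparency, a rushing coalition can compute its view through round $t$, including the escrow's reaction, before it releases its own round-$t$ messages.

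Let $d_{i,t}$ and $r_{i,t}$ be the coins that $P_i$ deposits and receives in round $t\ge1$. Its *stake* is $L_i(t)=\sum_{s\le t}(d_{i,s}-r_{i,s})$, and its *gain* is $-L_i(R)$. We always have $\sum_iL_i(t)\ge0$. Hence, if the parties outside a set $S$ fall silent after round $t$,

$$\sum_{i\in S}\mathrm{gain}_i\ \le\ \sum_{j\notin S}L_j(R)\ \le\ \sum_{j\notin S}L_j(t).\tag{1}$$

Our protocols use only the Multi-Lock functionality $\mathcal F^*_{\rm ML}$ [5]. The participants send equal deposits and a common list of predicates. Unless all of them do so, the lock fails and the coins are returned in the same round. Otherwise, in the next round each party redeems its deposit by publishing a witness for its predicate. An unredeemed deposit is split equally among the other participants.

### B. Cryptographic Fairness with Penalties

In the ideal world, the simulator submits inputs for the corrupted parties and receives their outputs. It chooses a nonnegative payment for each honest party. It then either *delivers* the honest outputs or *withholds* them, in which case all honest parties output $\bot$. It may withhold only if it pays every honest party at least $q$.

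A protocol is *secure* if two conditions hold.

1. Every adversary has a PPT simulator such that the adversary's output, the honest outputs and the honest gains are jointly indistinguishable in the two worlds.
2. In an *honest run*, where nobody is corrupted, the outputs have the right distribution up to negligible error, and all gains are zero w.o.p.

As in the functionality of [1], the simulator cannot cancel for free before seeing the output. Allowing this, as [4] does, would not change our prices. After an unpaid cancellation the parties could run a protocol from §IV, which leaves honest runs unaffected w.o.p.

### C. Security Assumptions

Assuming enhanced trapdoor permutations, we use two known results.

- Every efficient reactive two-party functionality can be computed *with abort* [18, Ch. 7]. At each step the corrupted party receives its message first, and may stop the execution before the honest party receives its own.
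- Every efficient $n$-party functionality can be computed with *identifiable abort* [18], [19]. If the adversary aborts, all honest parties learn the name of the same corrupted party.

We describe protocols with ideal calls of these kinds and apply sequential composition [20]. No coins are in escrow during any such call. Rational probabilities are sampled with exponentially small error.

A *commitment* to $k\in\mathbb Z_m$ is a tuple $(F(w_0),\dots,F(w_{m-1}))$, where $F$ is one-way and the $w_j$ are uniform. Its *opening* is $(k,w_k)$. Commitments are always generated inside an ideal call, and the owner receives one opening. The owner cannot find another, except with negligible probability. The tuple is independent of $k$, and a simulator that generated it can open it to any value. This is a Lamport-style version of the honest-binding commitments used in [4].

## III. Financial Fairness and the Price of a Function

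### A. The Cost of Participation

For a discount function $\eta$, the net present cost of $P_i$ is $\chi_i=\sum_t(d_{i,t}-r_{i,t})\eta(t)$. Financial fairness [1] requires equal costs for all honest parties, for every $\eta$ and even under attack. Taking $\eta$ to be the indicator of $[0,t]$ shows that this means equal stakes in every round. We allow this equality to fail with negligible probability.

Fix a positive, strictly decreasing, convex $\eta$, such as exponential or hyperbolic discounting. In an honest run let $L(t)\ge0$ be the average stake and $\chi$ the average cost. Summation by parts gives

$$\chi=\sum_{t<R}L(t)\big(\eta(t)-\eta(t+1)\big)+L(R)\eta(R)\ \ge\ 0 .$$

A protocol comes with a *deadline* $\tau=\tau(\lambda)$, by which honest runs end w.o.p. Put $w=\eta(\tau-1)-\eta(\tau)$. By convexity,

$$\chi\ \ge\ w\sum_tL(t)\qquad\text{w.o.p.}\tag{2}$$

Multi-Lock, scheduled to end in round $\tau$, costs each party $(n-1)qw$. Comparing protocols at the same deadline prevents a protocol from looking cheap merely because it waits.

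**Definition 1 (Price).** The *relative cost* of a protocol is the maximum over inputs of $\mathbb E[\chi]/((n-1)qw)$ in an honest run. The *price* of $f$ is the infimum, over all secure and financially fair protocols for $f$ with a transparent escrow, of the limit inferior of the relative cost as $\lambda\to\infty$.

The prices that we compute do not depend on $\eta$ or $q$.

### B. Plans

A *finite* two-party functionality $f$ takes $x\in X$ from $A$ and $y\in Y$ from $B$, and returns $z$ to $A$ and $z'$ to $B$. The alphabets are finite, the probabilities are rational, and neither depends on $\lambda$.

Let $I$ be the set of pairs $(x,\alpha)$ such that $\alpha$ is a possible output of $A$ on input $x$, for some $y$. Define $J$, with elements $(y,\beta)$, in the same way for $B$. Define $u_y\in\mathbb R^I$ and $v_x\in\mathbb R^J$ by

$$u_y(x,\alpha)=\Pr\nolimits_{xy}[z=\alpha],\qquad v_x(y,\beta)=\Pr\nolimits_{xy}[z'=\beta].$$

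Let $\bar u$ be the average of the $u_y$ and $\bar v$ the average of the $v_x$. Both are strictly positive. For instance, $\bar v(y,\cdot)$ is the law of $B$'s output when $A$ submits a uniform input. Put

$$U=\mathrm{span}\{u_y-u_{y'}\},\qquad V=\mathrm{span}\{v_x-v_{x'}\}.$$

Let $W$ consist of the $I\times J$ matrices that are the sum of a matrix with all columns in $U$ and a matrix with all rows in $V$.

A plan describes the moment just before money is locked. The bit $e$ says whether a lock is needed. The values $a$ and $b$ are what $A$ and $B$ output if the other party leaves at that moment.

**Definition 2 (Plan).** A *plan* gives, for each $(x,y)$, a joint law of $(z,z',a,b,e)$ with $(z,z')\sim f(x,y)$, $(x,a)\in I$, $(y,b)\in J$ and $e\in\{0,1\}$. It must satisfy the following conditions.

- **(C1)** If $e=0$, then $(a,b)=(z,z')$.
- **(C2)** Fix any $x$ and any set $\Phi$ of values. Say that $A$ *walks away* if $e=1$ and $a\in\Phi$. Let $(\nu,o)=((a,e),b)$ if $A$ walks away, and $(\nu,o)=((a,e,z),z')$ otherwise. There is a randomized procedure $\mathrm{Sim}_{x,\Phi}$ that submits an input to $f$, sees $A$'s output, and returns a value $\nu^*$. For every $y$, the pair consisting of $\nu^*$ and $B$'s output from $f$ has the law of $(\nu,o)$. The symmetric condition holds for $B$.
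- **(C3)** The matrix $M((x,\alpha),(y,\beta))=\Pr_{xy}[a=\alpha,b=\beta]$ lies in $\bar u\bar v^{\top}+W$.

Let $\mathrm{LP}(f)$ be the minimum over plans of $\max_{x,y}\Pr_{xy}[e=1]$.

This is a linear program. A procedure in (C2) is given by an input distribution $\sigma$ and numbers $s(x',\alpha,\nu)\ge0$ with $\sum_\nu s(x',\alpha,\nu)=\sigma(x')$. It produces the pair $(\nu,\beta)$ with probability

$$\sum_{x',\alpha}s(x',\alpha,\nu)\Pr[f(x',y)=(\alpha,\beta)],$$

which is linear in $s$.

The program is feasible. Take $e=1$, and draw $a\sim\bar u(x,\cdot)$ and $b\sim\bar v(y,\cdot)$ independently of everything else. The procedure draws $a$, and submits a uniform input if $a\in\Phi$ and $x$ otherwise. Hence there is an optimal plan whose probabilities and procedures are rational.

## IV. Penalty Protocols

### A. An Illustration

Two parties each hold a committed random bit. The coin is the XOR of the bits, and a party that is abandoned outputs its own bit. Before using the ledger, they run an unfair computation that tests whether both bits are zero. If so, they output 0 and stop. Otherwise they open the bits under Multi-Lock.

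Leaving after the test achieves nothing. A party holding 1 learns nothing from the test. A party holding 0 learns the coin, but removing its bit does not change the XOR. So a quarter of the runs are free.

### B. A Coin for $n$ Parties

The set $S$ of active parties starts as $[n]$. If only one party remains, it outputs its own bit, or a fresh bit if none has been dealt.

1. *Deal.* With identifiable abort, the parties in $S$ generate a uniform bit $s_i$ for each $i\in S$. Everyone receives the commitments, and $P_i$ receives the opening of $s_i$. After an abort, they remove the named party and repeat this step.
2. *Test.* With identifiable abort, they compute whether every party in $S$ has input a valid opening to 0. If the answer is yes, they output 0. If it is no, or the call aborts, they continue.
3. *Lock.* They call $\mathcal F^*_{\rm ML}$ with deposit $(|S|-1)q$, where the witness of $P_i$ is an opening of its commitment. If the lock fails, they remove the parties that did not send the prescribed message and repeat this step.
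4. *Open.* They redeem their deposits. They output $\bigoplus_{i\in S}s_i$ if everyone redeems, and $\bot$ otherwise.

**Theorem 1.** *Assuming enhanced trapdoor permutations, this protocol tosses a common uniform bit securely against $n-1$ corruptions. It is financially fair, and its relative cost is $\approx1-2^{-n}$.*

*Proof.* Honest parties are never removed, and they make and receive identical payments. An honest run reaches Step 3 with probability $1-2^{-n}$, and then locks $(n-1)q$ coins per party from round $\tau-1$ to round $\tau$. It remains to prove security.

The simulator obtains the coin $z$ and simulates Step 1 without yet choosing the honest bits. We may assume that no corrupted party forges an opening. There are two cases.

Suppose all corrupted parties in $S$ input openings to 0 in Step 2. Whoever is removed later, the real output is either $\bot$ or the XOR of the honest bits. These bits are independent of the view so far. The simulator draws them uniformly subject to having XOR $z$, and follows the protocol from then on.

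Otherwise the answer of the test is no, whatever the honest bits are. The view then stays independent of these bits until the final set $S$ is fixed in Step 3. At that point the simulator draws them uniformly subject to $\bigoplus_{i\in S}s_i=z$, and follows the protocol.

In both cases the honest bits have their real distribution, because $z$ is uniform and has not been used before. The simulator copies the payments of the simulated run, and withholds exactly when that run ends in $\bot$. This happens only if a deposit is not redeemed, and then each honest party gains at least $q$. ∎

### C. From a Plan to a Protocol

Fix a rational plan, and define

$$N((x,\alpha),(y,\beta))=\Pr\nolimits_{xy}[a=\alpha]\;\bar v(y,\beta).$$

Apply (C2) for $B$ with $\Phi$ the set of all values. By (C1), $A$'s output is then always $a$. So for each $y$ the vector $(x,\alpha)\mapsto\Pr_{xy}[a=\alpha]$ is a convex combination of the $u_{y'}$, and lies in $\bar u+U$. The columns of $N-\bar u\bar v^\top$ therefore lie in $U$. By (C3), there are rational matrices $K$ and $G$ such that

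$$M-N=K-G,\quad\text{the columns of }K\text{ lie in }U,\quad\text{the rows of }G\text{ lie in }V.\tag{3}$$

Fix $(x,y)$. The entries of $K$ sum to zero over $\alpha$, because its columns lie in $U$. They also sum to zero over $\beta$, because those of $M-N$ and $G$ do.

The vectors $\bar u$ and $\bar v$ lie in the relative interiors of the convex hulls of the $u_y$ and of the $v_x$. So we can choose a rational constant $\varepsilon\in(0,1)$ such that, with $\rho=\varepsilon/(1-\varepsilon)$, the following hold.

- The matrix $Q=\bar u\bar v^\top+\rho K$ is nonnegative. Its block $Q_{xy}$ is then a distribution with marginals $\bar u(x,\cdot)$ and $\bar v(y,\cdot)$.
- For each $(x,\alpha)\in I$ there is a distribution $\sigma_{x,\alpha}$ on $X$ with
$$\sum_{x'}\sigma_{x,\alpha}(x')\,v_{x'}=\bar v+\rho\,G((x,\alpha),\cdot)/\bar u(x,\alpha).\tag{4}$$
- For each $(y,\beta)\in J$ there is a distribution $\sigma'_{y,\beta}$ on $Y$ with
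$$\sum_{y'}\sigma'_{y,\beta}(y')\,u_{y'}=\bar u+\rho\,K(\cdot,(y,\beta))/\bar v(y,\beta).\tag{5}$$

*The protocol.* The parties give their inputs to a reactive dealer, computed with abort. Each party keeps a *backup*, which it outputs if the other aborts. At the start, and after each `repeat` below, $A$ draws a fresh backup from $\bar u(x,\cdot)$ and $B$ draws one from $\bar v(y,\cdot)$.

There are at most $\lambda$ iterations. Each is secretly *real* with probability $\varepsilon$, and a *decoy* otherwise.

- In a real iteration the dealer draws $(z,z',a,b,e)$ from the plan, and independently $\tilde b\sim\bar v(y,\cdot)$.
- In a decoy it draws $(a,\tilde b)\sim Q_{xy}$, and independently $b\sim\bar v(y,\cdot)$.

The dealer then takes four steps. In the first three, the value received replaces the recipient's backup.

1. It sends $\tilde b$ to $B$.
2. It sends $a$ to $A$.
3. It sends $b$ to $B$.
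4. It announces `repeat` in a decoy. In a real iteration it announces `stop` if $e=0$ and `lock` if $e=1$.

After `stop`, or after $\lambda$ decoys, the parties output their backups.

With `lock`, the dealer encodes outputs in some $\mathbb Z_m$ and draws uniform $k,k'\in\mathbb Z_m$. Both parties receive commitments to $k$ and $k'$. In addition, $A$ receives $z+k'$ and the opening of $k$, while $B$ receives $z'+k$ and the opening of $k'$.

In the fixed round $\tau-1$ they call $\mathcal F^*_{\rm ML}$ with deposit $q$, using their openings as witnesses. If the lock fails, they output their backups. Otherwise they redeem and unmask their outputs. A party whose partner does not redeem outputs $\bot$ and gains $q$.

**Theorem 2.** *Assuming enhanced trapdoor permutations, this protocol computes $f$ securely and is financially fair. Its relative cost is at most $\max_{x,y}\Pr_{xy}[e=1]$, up to a negligible error. Hence every finite two-party $f$ has price at most $\mathrm{LP}(f)$.*

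*Proof.* An honest run contains a real iteration except with probability $(1-\varepsilon)^\lambda$, and then (C1) gives correctness. The two stakes are equal, and coins are locked only if $e=1$.

For security, fix the adversary's random tape. We ignore the negligible event that it forges an opening. The adversary's view of completed decoys does not depend on the honest input, and the honest backup is redrawn after each of them. It is therefore enough to simulate one iteration, given the past, in such a way that no input is submitted if the iteration is a completed decoy. After $\lambda$ decoys, or if the dealer receives no valid input, the simulator submits a uniform input. It delivers unless stated otherwise.

*Corrupted $A$.* Let $x$ be the input sent to the dealer. If $A$ aborts before seeing $a$, then $B$'s output has law $\bar v(y,\cdot)$, and the simulator submits a uniform input.

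Otherwise let $\Phi_0$ be the set of values of $a$ on which $A$ aborts before $B$ receives $b$. The simulator makes the iteration real with probability $\varepsilon$.

In a decoy it sends $a\sim\bar u(x,\cdot)$. If $a\in\Phi_0$, it submits an input drawn from $\sigma_{x,a}$. If $A$ aborts later in the iteration, it submits a uniform input.

In a real iteration it proceeds as follows.

1. It samples the data $\omega$ that would accompany `lock`: two commitments, the opening of a uniform $k$, and a uniform $c$ in place of $z+k'$. In the real protocol too, $\omega$ is independent of $(z,z',a,b,e)$.
2. For each value $\alpha$, it runs a copy of $A$ on $a=\alpha$, followed by `lock`, $\omega$ and $B$'s lock message. Let $\Phi\supseteq\Phi_0$ be the set of values for which the lock is not completed.
3. It runs $\mathrm{Sim}_{x,\Phi}$ against the ideal functionality. This yields $(a,e)$, and also $z$ unless $A$ walks away. It plays the corresponding messages to $A$.
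4. If the lock is completed, it opens $B$'s commitment to $k'=c-z$. If $A$ then fails to redeem, it withholds and pays $q$.

We compare the two worlds separately for each value $a=\alpha$.

Suppose $\alpha\notin\Phi_0$. In a decoy, $B$'s backup $b$ is independent of the view and has law $\bar v(y,\cdot)$, as in the simulation. In a real iteration, condition on $\omega$. The view of $A$, and whether it forfeits its deposit, are the same functions of $\nu$ in both worlds. Unless it forfeits, $B$'s real output is $o$. So the worlds agree by (C2).

Suppose $\alpha\in\Phi_0$. The view of the iteration is just $\alpha$. In the real world $B$ outputs $\tilde b$, so the probability of view $\alpha$ and output $\beta$ is the $((x,\alpha),(y,\beta))$ entry of

$$\varepsilon N+(1-\varepsilon)Q=(1-\varepsilon)\bar u\bar v^\top+\varepsilon(N+K).$$

In the ideal world, a real iteration contributes $\varepsilon M$, because $o=b$ whenever $a\in\Phi$. By (4), a decoy contributes $(1-\varepsilon)\bar u\bar v^\top+\varepsilon G$. The two totals are equal by (3).

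*Corrupted $B$.* Let $y$ be the input sent to the dealer. The value $\tilde b$ has law $\bar v(y,\cdot)$ in both kinds of iteration, so the simulator draws it first. If $B$ aborts before $A$ receives $a$, the simulator submits a uniform input. Otherwise it chooses the kind of iteration.

In a decoy it sends an independent $b\sim\bar v(y,\cdot)$. If $B$ aborts during the rest of the iteration, it submits an input drawn from $\sigma'_{y,\tilde b}$. By (5), $A$'s ideal output then has the conditional law of $a$ given $\tilde b$ under $Q_{xy}$, as required.

In a real iteration $\tilde b$ is independent of the sample from the plan, and $A$ already holds its final backup $a$. The simulator follows steps 1–4 above with the roles exchanged. Here $\Phi$ contains all values if $B$ aborts before seeing $b$. The worlds agree by (C2). ∎

## V. Theoretical Analysis of the Price

The adversaries in this section follow the protocol, except that some corrupted parties may fall silent. A round number can be supplied as auxiliary input. Negligible errors are therefore uniform over rounds, and may be summed over them.

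### A. The Coin Protocol Is Optimal

**Theorem 3.** *Fix $n\ge2$. In the model of §II, every financially fair protocol that securely tosses a common uniform bit has relative cost at least $1-2^{-n}-\mathrm{negl}(\lambda)$.*

We stop the run just before the stakes first reach $(n-1)q$. Cleve's argument shows that two particular backup outputs are still uncorrelated at that point. They agree in runs that never reach this stake, so they must be negatively correlated in the other runs. But there are up to $2^n-1$ backups, all with the same pairwise correlation, and this limits how negative it can be.

*Notation.* Consider an honest run, with output $z\in\{\pm1\}$. For nonempty $S\subseteq[n]$, let $a_S^t$ be the output of the first party of $S$ when the parties outside $S$ fall silent after round $t$ and those in $S$ continue with the same tapes. Replace $\bot$ by 1. This value is efficiently computable from the views of $S$ through round $t$. Also $a_{[n]}^t=z$, and $a_S^R=z$ w.o.p.

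Put $D_k=kq/(n-k)$ for $0\le k\le n-1$. The *level* $\ell(t)$ is the largest $k$ with $L(t)\ge D_k$. In particular $\ell(0)=0$.

**Lemma 1.** *Let $i\in S$ and $1\le t\le R+1$. Let $\varphi\in\{-1,0,1\}$ be an efficient function of the views through round $t$ of the parties other than $P_i$. Suppose $\varphi=0$ whenever $|S|\le\ell(t-1)$. Then $\mathbb E[\varphi\,a_S^{t-1}]\approx\mathbb E[\varphi\,z]$.*

*Proof.* The cases $S=[n]$ and $t=R+1$ are immediate. By linearity we may assume $\varphi\in\{0,1\}$.

First corrupt only the parties outside $S$, and silence them after round $t-1$ if $|S|>\ell(t-1)$. In that event $L(t-1)<D_{|S|}$. By (1) and financial fairness, w.o.p. each member of $S$ gains at most $(n-|S|)L(t-1)/|S|<q$. By security, w.o.p. none of them outputs $\bot$, and all of them output $a_S^{t-1}$.

Now corrupt everyone except $P_i$. Compute $\varphi$ by rushing in round $t$. If $\varphi=1$, silence the parties outside $S$ before they send their round-$t$ messages. When $\varphi=1$, this execution coincides with the previous one on the same tapes. So w.o.p. $P_i$ outputs $\varphi a_S^{t-1}+(1-\varphi)z$.

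Since this output is not $\bot$, the simulator delivers w.o.p., and the output has mean $\approx0$. Subtracting $\mathbb E[z]\approx0$ gives the claim. ∎

*Proof of Theorem 3.* Let $T$ be the first round of level $n-1$, or $R+1$ if there is none. Put $a_S=a_S^{T-1}$. For $0\le k\le n-2$, let $E_k$ be the event that $T\le R$ and $\ell(T-1)=k$, and let $p_k=\Pr[E_k]$. Let $p_\infty=\Pr[T=R+1]$.

*Step 1: two backups remain uncorrelated.* Write $g^t=a^t_{[n]\setminus\{1\}}$ and $h^t=a^t_{[n]\setminus\{2\}}$. Lemma 1 with $i=1$ and $t=1$ gives

$$\mathbb E[g^0h^0]\approx\mathbb E[g^0z]\approx\mathbb E[g^0a^0_{\{1\}}]=\mathbb E[g^0]\;\mathbb E[a^0_{\{1\}}]\approx0 .$$

The equality holds because the two factors depend on disjoint sets of tapes. Next,

$$g^{T-1}h^{T-1}-g^0h^0=\sum_{t=1}^R\mathbf 1[T>t]\Big(g^t(h^t-h^{t-1})+h^{t-1}(g^t-g^{t-1})\Big).$$

When $T>t$, both $\ell(t-1)$ and $\ell(t)$ are below $n-1$. Apply Lemma 1 in rounds $t$ and $t+1$, with $i=1$ and $\varphi=\mathbf 1[T>t]\,g^t$. This shows that the first term has mean $\approx0$. For the second term use $i=2$ and $\varphi=\mathbf 1[T>t]\,h^{t-1}$. Hence

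$$\mathbb E[g^{T-1}h^{T-1}]\approx0.\tag{6}$$

*Step 2: on $E_k$, all large sets have the same correlation.* Fix $k$, and let $N_k$ be the number of subsets of $[n]$ of size greater than $k$. Only such sets are considered in this step.

Suppose $S'\not\subseteq S$, and pick $i\in S'\setminus S$. Apply Lemma 1 to $S'$ with $\varphi=\mathbf 1[T=t,\ \ell(t-1)=k]\,a_S^{t-1}$, and sum over $t\le R$. This gives

$$\mathbb E[\mathbf 1_{E_k}a_Sa_{S'}]\approx\mathbb E[\mathbf 1_{E_k}a_Sz]=:c(S).$$

So $c(S)\approx c(S')$ whenever $S$ and $S'$ are incomparable. Distinct sets of equal size are incomparable, and a proper subset of size $s+1\ge2$ is incomparable with some set of size $s$. Hence $c(S)$ has the same value $c_k$ for all proper $S$, up to negligible error.

Of any two distinct sets, one is not contained in the other. So $\mathbb E[\mathbf 1_{E_k}a_Sa_{S'}]\approx c_k$ for all $S\ne S'$, and

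$$\mathbb E\Big[\mathbf 1_{E_k}\Big(\sum_{|S|>k}a_S\Big)^2\Big]\approx N_kp_k+N_k(N_k-1)c_k .$$

We now argue as in the Plotkin bound. The left side is nonnegative. For $k=0$ it is at least $p_0$, because $N_0=2^n-1$ is odd. Up to negligible error, therefore, $-c_k\le\theta_kp_k$, where

$$\theta_0=\frac1{2^n-1},\qquad\theta_k=\frac1{N_k-1}\quad(k\ge1).$$

Equation (6) says that $p_\infty+\sum_kc_k\approx0$. Since $p_\infty+\sum_kp_k=1$, we obtain

$$\sum_kp_k(1+\theta_k)\ \ge\ 1-\mathrm{negl}(\lambda).\tag{7}$$

*Step 3: partial deposits cost more than they save.* On $E_k$ we have $L(T-1)+L(T)\ge D_k+(n-1)q$. By (2) and $\chi\ge0$, the relative cost is at least $\sum_kp_k(1+\delta_k)-\mathrm{negl}(\lambda)$, where

$$\delta_k=\frac{k}{(n-k)(n-1)} .$$

By (7), it suffices to show that $1+\delta_k\ge(1-2^{-n})(1+\theta_k)$ for every $k$. For $k=0$ this is an equality. For $n=3$ and $k=1$ it reads $5/4\ge7/6$.

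For $n\ge4$ and $k\ge1$ we show $\delta_k\ge\theta_k$, that is, $N_k-1\ge(n-k)(n-1)/k$.

- If $k=1$, this is $2^n-n-2\ge(n-1)^2$, which holds for $n\ge4$.
- If $2\le k\le n-3$, then $N_k-1\ge\binom n2\ge(n-2)(n-1)/2$.
- If $k=n-2$, then $N_k-1=n\ge2(n-1)/(n-2)$. ∎

### B. Every Two-Party Protocol Contains a Plan

**Theorem 4.** *In the model of §II, every finite two-party functionality $f$ has price at least $\mathrm{LP}(f)$.*

*Proof.* Take a secure and financially fair protocol, and consider an honest run on $(x,y)$. Let $a_t$ be $A$'s output if $B$ falls silent after round $t$, and define $b_t$ symmetrically. Replace any value that is not a possible output of $f$ for that party's input by a fixed possible one. Put $z=a_R$ and $z'=b_R$.

Let $T$ be the first round with $L(T)\ge q$, or $R+1$ if there is none. Define

$$e=\mathbf 1[T\le R],\qquad a=a_{T-1},\qquad b=b_{T-1}.$$

By (2), the relative cost is at least $\max_{x,y}\Pr_{xy}[e=1]-\mathrm{negl}(\lambda)$. Choose a sequence of values of $\lambda$ along which the relative cost tends to its limit inferior and the laws of $(z,z',a,b,e)$ converge. We show that the limit is a plan. Condition (C1) holds by definition.

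Suppose $A$ falls silent just before sending its messages of some round $t\le T$. By (1), $B$ gains less than $q$ w.o.p. So $B$ outputs $b_{t-1}$ w.o.p., and the simulator for any such adversary delivers w.o.p.

*Condition (C2).* Fix $x$ and $\Phi$. A rushing $A$ recognizes round $T$ before sending its messages of that round. Let it fall silent there if $e=1$ and $a\in\Phi$, and let it output $\nu$. Its output and $B$'s output are then $(\nu,o)$ w.o.p.

For each $\lambda$, its simulator defines a procedure of the kind required in (C2), which does not depend on $y$. The real and ideal pairs range over a fixed finite set, so indistinguishability implies statistical closeness. The procedures form a compact set, and any limit point satisfies (C2) exactly. The argument for $B$ is symmetric.

*Condition (C3).* Fix $x$. Let $\varphi$ be an efficiently decidable event in $A$'s view through round $t$ that implies $T\ge t$. We claim that the vector

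$$(y,\beta)\ \mapsto\ \Pr\nolimits_{xy}[\varphi,\ b_{t-1}=\beta]-\Pr\nolimits_{xy}[\varphi,\ z'=\beta]\tag{8}$$

is negligibly close to $V$. For $t=R+1$ it is zero. For $t\le R$ it is, up to negligible error, the change in the law of $B$'s output when $A$ falls silent in round $t$ on the event $\varphi$. By security, the law under this attack is close to a convex combination of the $v_{x'}$. The law without the attack is close to $v_x$. This proves the claim, and the symmetric claim holds with $U$.

Write $[a',b';E]$ for the $I\times J$ matrix with entries $\Pr_{xy}[E,\ a'=\alpha,\ b'=\beta]$, omitting $E$ if it is the sure event. Then

$$[a,b]-[a_0,b_0]=\sum_{t=1}^R\Big([a_t,b_t;T>t]-[a_t,b_{t-1};T>t]\Big)+\sum_{t=1}^R\Big([a_t,b_{t-1};T>t]-[a_{t-1},b_{t-1};T>t]\Big).$$

Apply (8) in rounds $t$ and $t+1$ to the event $\{T>t,\ a_t=\alpha\}$. This shows that the rows of the first sum are negligibly close to $V$. Using the event $\{T>t,\ b_{t-1}=\beta\}$ in the same way, the columns of the second sum are negligibly close to $U$.

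Finally, $a_0$ depends only on $x$ and $A$'s tape, and $b_0$ only on $y$ and $B$'s tape. So $[a_0,b_0]=u^*v^{*\top}$, where $u^*$ and $v^*$ are their laws. By (8) with $t=1$, these are negligibly close to $\bar u+U$ and $\bar v+V$. Thus $[a,b]$ is negligibly close to $\bar u\bar v^\top+W$, and (C3) holds in the limit. ∎

## VI. Concrete Prices

Throughout this section we assume enhanced trapdoor permutations, so that Theorems 2 and 4 give $\mathrm{price}(f)=\mathrm{LP}(f)$ for finite two-party $f$.

### A. Coins and Dice

**Theorem 5.** *Let $\pi$ be a rational distribution on a finite set. The price of giving two parties a common sample from $\pi$ is the least probability that three pairwise independent samples from $\pi$ are not all equal. It is $3p(1-p)$ for a coin with heads probability $p$, and $1-1/m$ for a fair die with $m\ge3$ sides.*

*Proof.* There are no inputs, so $U=V=0$. Condition (C3) says that $a$ and $b$ are independent with law $\pi$.

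In (C2), $o$ must have law $\pi$. This is also sufficient, since the procedure sees the common output and can sample $\nu$ given $o$. By (C1),

$$\Pr[o=\beta]-\pi(\beta)=\sum_{\alpha\in\Phi}\big(\Pr[a=\alpha,b=\beta]-\Pr[a=\alpha,z=\beta]\big).$$

So (C2) says that $(a,z)$ and $(z,b)$ have the same law as $(a,b)$. Plans are thus pairwise independent triples $(a,b,z)$, with $e=0$ allowed exactly when all three are equal.

Among three bits, the number of unequal pairs is 0 or 2. Its mean is $6p(1-p)$, which gives the price of a coin.

For a die, $\Pr[a\ne b]=1-1/m$ is a lower bound. To attain it, let all three values equal one uniform value with probability $1/m$, and otherwise let them be a uniform triple of distinct values. ∎

### B. Multi-Lock Is Never Optimal for Two Parties

**Theorem 6.** *Every finite two-party functionality has price below 1. If it is deterministic, its price is at most $1-1/(|X||Y|)$. The exchange $f(x,y)=(y,x)$ attains this bound when $|X|,|Y|\ge2$.*

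Addition modulo $m$ is an exchange up to local relabeling of the outputs, so its price is $1-1/m^2$.

*Proof.* Choose $\gamma>0$ no larger than any of the numbers $\bar u(x,\alpha)\bar v(y,\beta)$, $\bar u(x,\alpha)/|X|$ and $\bar v(y,\beta)/|Y|$. For deterministic $f$ we have $\bar u\ge1/|Y|$ and $\bar v\ge1/|X|$, so $\gamma=1/(|X||Y|)$ is allowed.

Draw $a\sim\bar u(x,\cdot)$, $b\sim\bar v(y,\cdot)$ and $(z,z')$ independently. If $(a,b)=(z,z')$, set $e=0$ with probability $\gamma/(\bar u(x,a)\bar v(y,b))$. In all other cases set $e=1$. Then (C1) and (C3) hold, and $\Pr_{xy}[e=0]=\gamma$.

For (C2), the procedure first draws $a$.

- If $a\notin\Phi$, it submits $x$ and learns $z$. It sets $e=0$ with probability $\mathbf 1[z=a]\,\gamma/\bar u(x,a)$, which is the correct probability given $(a,z,z')$.
- If $a\in\Phi$, it submits a uniform $x'$. If $x'=x$ and its output is $a$, it reports $e=0$ and $z=a$ with probability $\gamma|X|/\bar u(x,a)$. Otherwise it reports $e=1$.

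For $\alpha\in\Phi$, both the plan and the procedure give

$$\Pr[a=\alpha,o=\beta]=\bar u(x,\alpha)\bar v(y,\beta),\qquad\Pr[a=\alpha,o=\beta,e=0]=\gamma\Pr[f(x,y)=(\alpha,\beta)].$$

So (C2) holds for $A$, and symmetrically for $B$.

Now take any plan for the exchange, and write $M_{xy}(\alpha,\beta)$ for the entries of $M$. In the ideal world $B$'s output is the submitted input, whose law does not depend on $y$. So (C2) with $\Phi=\{\alpha\}$ shows that $M_{xy}(\alpha,\beta)$ does not depend on $y$ when $\beta\ne x$.

Vectors in $U$ do not depend on $x$, and vectors in $V$ do not depend on $y$. By (C3), the difference $M_{xy}(\alpha,\beta)-M_{xy'}(\alpha,\beta)$ is therefore the same for all $x$. Choosing $x\ne\beta$ shows that it is zero. By symmetry, $M_{xy}$ is one distribution $\mu$ for all inputs. Then (C1) gives

$$\sum_{x,y}\Pr\nolimits_{xy}[e=0]\le\sum_{x,y}\mu(y,x)=1.\qquad∎$$

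### C. Matching Two Orders

**Theorem 7.** *For $m\ge2$, the two-party equality test on $[m]$, with common output $z=\mathbf 1[x=y]$, has price $1-1/(2m)$.*

*Proof.* Plans form a convex set. Averaging over relabelings of $[m]$ and the exchange of the parties, we may assume that the law of $(a,b,e)$ depends only on $z$ and is symmetric in $a$ and $b$. Put

$$g_z=\Pr[e=0\mid z],\qquad p^z_{\alpha\beta}=\Pr[e=1,a=\alpha,b=\beta\mid z].$$

We first show that (C2) is equivalent to

$$p^1_{\alpha0}=(m-1)\,p^0_{\alpha1}\quad\text{and}\quad p^0_{\alpha0}\ge(m-2)\,p^0_{\alpha1}\qquad(\alpha=0,1).\tag{9}$$

For necessity take $\Phi=\{\alpha\}$. The probability $\Pr_{xy}[o=1]$ is the probability that the procedure submits $y$. These probabilities sum to 1 over $y$, which gives the equality.

Let $h(x')$ be the probability that the procedure submits $x'$ and, on seeing 0, would report walking away. Then $\sum_{x'\ne x}h(x')=p^1_{\alpha0}$, and $\sum_{x'\ne y}h(x')=p^0_{\alpha0}$ for each $y\ne x$. Averaging over $y\ne x$ gives $p^0_{\alpha0}\ge\frac{m-2}{m-1}p^1_{\alpha0}$, which is the inequality.

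For sufficiency, for each $\alpha\in\Phi$ and each $x'\ne x$, let the procedure submit $x'$ and report walking away with $a=\alpha$, with probability $p^0_{\alpha1}$. By (9), this produces all the mass of $(\nu,o)$ on which $o\ne z$, and does not exceed the required mass elsewhere. With the remaining probability the procedure submits $x$, learns $z$, and samples from the remaining mass.

Here $U^\perp$ is spanned by the indicators of the individual inputs $x$ and the indicator of $\alpha=1$, and similarly for $V^\perp$. So (C3) says that, under uniform inputs, $a$ and $b$ have mean $1/m$ and $\Pr[a=b=1]=1/m^2$. The conditions on the means follow from (9).

Put $\xi=p^0_{11}$ and $\zeta=p^0_{01}=p^0_{10}$. The last condition reads

$$g_1+p^1_{11}+(m-1)\xi=1/m .$$

By (9), $p^1_{10}=p^1_{01}=(m-1)\xi$ and $p^1_{00}=(m-1)\zeta$. Since the total mass for $z=1$ is 1, we get $\xi+\zeta=1/m$. For $z=0$, (9) then gives

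$$g_0\le1-\xi-m\zeta=(m-1)\xi .$$

Hence $g_0+g_1\le1/m$, and the price is at least $1-1/(2m)$.

Conversely, take $\xi=1/(2m(m-1))$, $\zeta=1/m-\xi$, $p^1_{11}=0$ and $p^0_{00}=(m-2)\zeta$. All the conditions hold, and $g_0=g_1=1/(2m)$. ∎

## VII. Conclusions and Open Problems

### A. Lessons Learnt

When complete fairness is impossible, deposits are needed in some runs, but not necessarily in all of them. For two parties and a finite functionality, the required fraction of runs is given by a linear program and is always below 1. For a coin among many parties, financial fairness leaves only an exponentially small saving, and partial deposits do not increase it.

### B. Open Problems

*Other multi-party functions.* For $n\ge3$ we have priced only the fair coin. We do not know whether a finite program gives the price of every finite multi-party functionality.

*Composability.* The simulator of Theorem 2 runs several copies of the adversary. Straight-line simulation, as required for universal composability, may raise the price.

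*Observers of the ledger.* Our definition protects inputs and outputs from other participants. Whether a lock takes place is public, however, and may be correlated with the output. It remains to determine the prices when outside observers must learn nothing.

## References

[1] D. Friolo, F. Massacci, C. N. Ngo, D. Venturi. Cryptographic and financial fairness. *IEEE Trans. Inf. Forensics Secur.* 17, 2022. arXiv:2207.10780.

[2] R. Cleve. Limits on the security of coin flips when half the processors are faulty. STOC 1986.

[3] M. Andrychowicz, S. Dziembowski, D. Malinowski, Ł. Mazurek. Secure multiparty computations on Bitcoin. IEEE S&P 2014.

[4] I. Bentov, R. Kumaresan. How to use Bitcoin to design fair protocols. CRYPTO 2014.

[5] R. Kumaresan, I. Bentov. How to use Bitcoin to incentivize correct computations. CCS 2014.

[6] S. D. Gordon, C. Hazay, J. Katz, Y. Lindell. Complete fairness in secure two-party computation. *J. ACM* 58(6), 2011.

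[7] G. Asharov, A. Beimel, N. Makriyannis, E. Omri. Complete characterization of fairness in secure two-party computation of Boolean functions. TCC 2015.

[8] V. Daza, N. Makriyannis. Designing fully secure protocols for secure two-party computation of constant-domain functions. TCC 2017.

[9] N. Makriyannis. On the classification of finite Boolean functions up to fairness. SCN 2014.

[10] S. Agrawal, M. Prabhakaran. On fair exchange, fair coins and fair sampling. CRYPTO 2013.

[11] S. D. Gordon, J. Katz. Complete fairness in multi-party computation without an honest majority. TCC 2009.

[12] R. Kumaresan, I. Bentov. Amortizing secure computation with penalties. CCS 2016.

[13] T. Nakai, K. Shinagawa. Constant-round linear-broadcast secure computation with penalties. arXiv:2206.06010.

[14] A. Miller, I. Bentov. Zero-collateral lotteries in Bitcoin and Ethereum. IEEE EuroS&P Workshops 2017.

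[15] N. I. Schwartzbach. Payment schemes from limited information with applications in distributed computing. arXiv:2107.08748.

[16] C. Cachin, J. Camenisch. Optimistic fair secure computation. CRYPTO 2000.

[17] A. R. Choudhuri, M. Green, A. Jain, G. Kaptchuk, I. Miers. Fairness in an unfair world: Fair multiparty computation from public bulletin boards. CCS 2017.

[18] O. Goldreich. *Foundations of Cryptography, Volume 2: Basic Applications.* Cambridge University Press, 2004.

[19] Y. Ishai, R. Ostrovsky, V. Zikas. Secure multi-party computation with identifiable abort. CRYPTO 2014.

[20] R. Canetti. Security and composition of multiparty cryptographic protocols. *J. Cryptology* 13(1), 2000.
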